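# Instance Optimality under Feedback: A Geometric Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random Compressed Sensing system recovers any one signal $x\in\mathbb R^N$ to the accuracy of best $k$-term approximation in $\ell_2$ from about $k\log(eN/k)$ measurements. A system that does so for all signals at once needs about $N$. We study a system that is drawn once and then used for $T$ signals, each of which may depend on the earlier reconstructions. The decoder is a fixed map and keeps no record of past signals. We prove that, for $(N/k)^{1+\varepsilon}\le T\le k$, the optimal number of measurements is of order $\sqrt{kN\log(eN/k)}$, the geometric mean of the two classical answers. The constants depend only on $\varepsilon$ and on the approximation constant. This range of $T$ requires $k$ to be somewhat larger than $\sqrt N$. When $k$ is proportional to $N$, it runs from a constant to a multiple of $N$. The upper bound is attained by a Gaussian matrix and a thresholding decoder that uses a very noisy copy of the adjoint. The lower bound holds for every matrix and every such memoryless decoder.

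**Key Words:** Compressed sensing, best $k$-term approximation, instance optimality in probability, adaptively chosen signals, iterative thresholding, Knothe map.

**AMS Subject Classification:** 94A12, 41A46, 68Q17, 60B20

## 1 Introduction

In Compressed Sensing (CS), a vector $x\in\mathbb R^N$ is observed through $y=\Phi x$, where $\Phi$ is an $n\times N$ matrix, and is reconstructed by a map $\Delta:\mathbb R^n\to\mathbb R^N$. Following Cohen, Dahmen and DeVore [7, 8], we call $(\Phi,\Delta)$ a *CS system* and ask that

$$\|x-\Delta(\Phi x)\|\le C_0\,\sigma_k(x). \tag{1.1}$$

Here $\|\cdot\|$ is the $\ell_2$ norm, and $\sigma_k(x)$ is the distance from $x$ to the vectors with at most $k$ nonzero entries. For matrices, $\|\cdot\|$ will denote the operator norm.

One of the main points of [7] is that a random system can achieve (1.1) far more cheaply than a fixed one. The saving rests on the assumption that the signal is independent of the draw. A sensor, however, is built once and used many times. If its reconstructions are acted upon, they influence later signals, and independence is lost after the first use. At the same time, a source that sees only a limited number of reconstructions knows much less than one that sees $\Phi$. Neither the random nor the deterministic theory says what (1.1) costs in this situation.

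We determine the order of this cost when the number $T$ of signals lies between $(N/k)^{1+\varepsilon}$ and $k$. Throughout that range it does not depend on $T$. The results are stated in §2. The decoder is constructed in §3, and the lower bound is proved in §4 and §5.

## 2 Instance optimality under feedback

Let $(\Phi(\omega),\Delta(\omega))$, $\omega\in\Omega$, be a random CS system. All maps are assumed measurable. A *source of length $T$* produces signals $x^{(1)},\dots,x^{(T)}\in\mathbb R^N$. The signal $x^{(t)}$ is a function of the reconstructions $\Delta(\Phi x^{(s)})$, $s<t$, and of random variables independent of $\omega$. Thus the source may know the law of the system, but it is not told the draw. The same $\omega$ is used throughout. We say that the system *survives* if (1.1) holds for all $T$ signals. Our question is the following.

*What is the least number $n^*=n^*(N,k,T,C_0)$ of measurements for which some random CS system survives every source of length $T$ with probability at least $1/2$?*

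For fixed $C_0>1$, the two extreme situations are understood.

(i) For a single signal, the answer is of order $k\log(eN/k)$. See [8, 17] for upper bounds and [11, 17] for lower bounds.

(ii) If (1.1) must hold for all $x$ simultaneously, the answer is of order $N$, even for $k=1$ [8].

The reuse of a sensing matrix was considered by Gilbert, Hemenway, Strauss, Woodruff and Wootters [12]. Hardt and Woodruff [13] proved, in the model above, that polynomially many signals force $n$ to be of order $N$. In the positive direction, Cohen, Lyu, Nelson, Sarlós, Shechner and Stemmer [9] used differential privacy to recover the large entries of $T$ adaptively chosen vectors from $k\sqrt T$ measurements, up to logarithmic factors. For the related problem of estimating $\|x\|$, growth like $\sqrt T$ is now known to be optimal up to logarithms, by work of Ahmadian, Cohen and Stemmer [1] and of Cohen and Stemmer [10].

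For sparse recovery these results leave a wide gap. The quantity $k\sqrt T$ exceeds $N$ once $T>(N/k)^2$, while $\sqrt T$ stays below the bound in (i) for $T\le k$. To our knowledge, nothing beyond (i) and the trivial bound $n^*\le N$ has been published for $T$ between these two values. Our main result is the following.

**Theorem 2.1** *Let $C_0>1$ and $0<\varepsilon\le1$. There are constants $c,C>0$, depending only on $C_0$ and $\varepsilon$, such that*

$$c\sqrt{kN\log(eN/k)}\ \le\ n^*(N,k,T,C_0)\ \le\ C\sqrt{kN\log(eN/k)} \tag{2.1}$$

*whenever $1\le k\le N$ and $(N/k)^{1+\varepsilon}\le T\le k$.*

To see what this says, fix a small ratio $k/N$ and let $N\to\infty$. Below the lower bound in (2.1), every system is defeated by a number of signals that does not grow with $N$. Above the upper bound, one system survives a number of signals proportional to $N$.

The two halves of Theorem 2.1 hold in more precise forms.

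**Theorem 2.2** *For each $C_0>1$ there are $a,b>0$ with the following property. Suppose that*

$$a\sqrt{N(k+T)\log(eN/k)}\le n\le N.$$

*Then there is a random CS system, with $\Phi$ an $n\times N$ Gaussian matrix, that survives every source of length $T$ with probability at least $1-7e^{-bn^2/N}$. Its decoder is deterministic once the system has been drawn. It performs one $\ell_1$ minimization and $O_{C_0}(\log(eN/k))$ thresholding steps, and its output is $k$-sparse.*

**Theorem 2.3** *There is an absolute constant $c_0>0$ such that, for $C_0\ge1$ and $0<\varepsilon\le1$, the following holds with some $R=R(C_0,\varepsilon)$. If $R\le N/k\le k$, then there is a source of length at most $(N/k)^{1+\varepsilon}$ that every fixed CS system with*

$$n\le \frac{c_0}{C_0}\sqrt{\varepsilon kN\log(N/k)} \tag{2.2}$$

*survives with probability at most $1/10$. This remains true if the decoder uses fresh independent randomness at each call.*

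**Proof of Theorem 2.1:** Enlarge $a$ so that $7e^{-ba^2}\le 1/2$. The upper bound follows from Theorem 2.2, or from taking $\Phi$ to be the identity if the required $n$ exceeds $N$.

The range of $T$ implies $N/k\le k$. If $N/k\ge R$, the lower bound follows from Theorem 2.3 by averaging over $\omega$. If $N/k<R$, it is enough to show that $n^*\ge k$. This holds because a Gaussian vector supported on $k$ given coordinates is recovered exactly from fewer than $k$ measurements with probability zero. □

## 3 Decoding with a noisy adjoint

Greedy and thresholding decoders for an $m\times N$ Gaussian matrix $A$ rely on the fact that $A^\top Au$ is close to $u$ on every small set of coordinates. We measure this with the norm

$$\|e\|_{(k)}:=\max_{|S|\le k}\|e_S\|,$$

where $e_S$ is the restriction of $e$ to $S$.

Feedback destroys this property at once. Let the entries of $A$ have variance $1/m$, let $u_1$ be a coordinate vector, and put $u_2=A^\top Au_1$. Then $\langle u_1,A^\top Au_2\rangle=\|u_2\|^2$, which is about $\sqrt{N/m}\,\|u_2\|$.

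We therefore replace $A^\top$ by $\rho^{-1}B^\top$, where $B$ is a Gaussian matrix having only a small correlation $\rho$ with $A$. The effect of feedback is reduced to $\rho\sqrt{N/m}$, at the price of a random error of size $\rho^{-1}\sqrt{k\log(eN/k)/m}$. Both can be made small exactly when $m^2$ is large compared with $kN\log(eN/k)$. Substitutes for the adjoint were used, for a different purpose, in the oblique pursuits of Lee, Bresler and Junge [15].

**Proposition 3.1** *Let $m\le N$ and $0<\kappa\le1/2$, and put*

$$\rho:=\kappa\sqrt{m/N},\qquad D:=\kappa^4m^2/N.$$

*Let $A,B$ be $m\times N$ matrices such that the pairs $(A_{ij},B_{ij})$ are independent centered Gaussian vectors with variances $1/m$ and correlation $\rho$. Assume that $M+k\log(eN/k)\le D$. Let $u_1,\dots,u_M\in\mathbb R^N$, where each $u_l$ is a function of $B^\top Au_1,\dots,B^\top Au_{l-1}$. Then, with probability at least $1-5e^{-D}$,*

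$$\|\rho^{-1}B^\top Au_l-u_l\|_{(k)}\le C_2\kappa\|u_l\|,\qquad l=1,\dots,M, \tag{3.1}$$

*where $C_2$ is an absolute constant.*

**Proof:** We construct orthonormal vectors $q_1,\dots,q_M\in\mathbb R^N$ by applying Gram–Schmidt to the $u_l$. If $u_l$ is already in the span of $q_1,\dots,q_{l-1}$, we choose a new unit vector $q_l$ orthogonal to them by a fixed rule. Let $e_1,\dots,e_M\in\mathbb R^m$ be obtained by Gram–Schmidt from the vectors $Aq_l$. We reveal

$$Aq_1,\ B^\top e_1,\ Aq_2,\ B^\top e_2,\ \dots$$

in this order. Since $Au_l\in\operatorname{span}\{e_1,\dots,e_l\}$, the first $2l$ observations determine $B^\top Au_l$, and hence $q_{l+1}$.

Each observation is thus a linear function of $(A,B)$ chosen on the basis of earlier observations. Consequently the conditional law of $(A,B)$ can be computed as if these linear functions had been fixed in advance. This is the Gaussian conditioning argument of [5, 3]. For fixed orthonormal bases, the pairs $(e_i^\top Aq_j,e_i^\top Bq_j)$ are independent and have the same law as $(A_{11},B_{11})$. We obtain two facts.

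(a) Given the observations preceding $Aq_l$, the variables

$$G_{il}:=e_i^\top Aq_l-\rho\,e_i^\top Bq_l,\qquad i<l,$$

are independent centered Gaussians of variance $(1-\rho^2)/m$. The component of $Aq_l$ orthogonal to $e_1,\dots,e_{l-1}$ has $m-l+1$ independent $N(0,1/m)$ coordinates. In particular, $e_l$ is well defined almost surely, and $\gamma_l:=e_l^\top Aq_l>0$ satisfies $m\gamma_l^2\sim\chi^2_{m-l+1}$.

(b) The observations preceding $B^\top e_l$ give $e_l^\top Aq_j=0$ for $j<l$ and $e_l^\top Aq_l=\gamma_l$. Therefore

$$h_l:=B^\top e_l-\rho\gamma_lq_l$$

is conditionally a centered Gaussian vector with covariance at most $I/m$.

Let $Q,E,H$ be the matrices with columns $q_l,e_l,h_l$. Let $\Gamma=\operatorname{diag}(\gamma_l)$, and let $G$ be the strictly upper triangular matrix given by (a). Let $L$ be the lower triangular part of $H^\top Q$, including the diagonal.

Each of $G$, $H$ and $L^\top$ has columns that are conditionally centered Gaussian with covariance at most $I/m$. For $L^\top$ this holds because $q_1,\dots,q_l$ are known before $h_l$ is revealed. If $X$ is one of these three matrices and $v,v'$ are fixed unit vectors, successive conditioning gives $\mathbb E\exp(s\,v^\top Xv')\le e^{s^2/(2m)}$. Hence

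$$\mathbb P(v^\top Xv'>t)\le e^{-mt^2/2}.$$

We apply this on $1/4$-nets of the unit sphere of $\mathbb R^M$ and of the unit spheres of the $k$-dimensional coordinate subspaces of $\mathbb R^N$. These nets have at most $9^M$ and $9^k\binom Nk$ points respectively. We also use the standard tail bounds for $\chi^2$ variables and for the norm of a Gaussian matrix [18]. Since $\sqrt{D/m}=\kappa\rho$, we find that, with probability at least $1-5e^{-D}$,

$$\|G\|,\ \ \|L\|,\ \ \max_{\|v\|=1}\|Hv\|_{(k)},\ \ \|\Gamma-I\|\ \le\ C\kappa\rho,\qquad \|B\|\le4\sqrt{N/m}, \tag{3.2}$$

with $C$ absolute.

By (b), $B^\top E=\rho Q\Gamma+H$. The strictly upper triangular part of $E^\top BQ$ is therefore $E^\top BQ-\rho\Gamma-L$. Write $AQ=EU$, with $U$ upper triangular. By (a),

$$U=\Gamma+G+\rho\,(E^\top BQ-\rho\Gamma-L).$$

Since $\rho\|B\|\le4\kappa$ and $\rho\le\kappa$, it follows from (3.2) that $\|U-I\|\le C'\kappa$. Finally, each $u_l$ equals $Qv$ for some $v$ with $\|v\|=\|u_l\|$, and

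$$\rho^{-1}B^\top Au_l-u_l=Q(\Gamma U-I)v+\rho^{-1}HUv.$$

By (3.2), both terms have $\|\cdot\|_{(k)}$ norm at most an absolute multiple of $\kappa\|v\|$. □

We write $[v]_k$ for the vector obtained by keeping the $k$ largest entries of $v$ in absolute value, with ties broken by index. We need the following standard estimate.

**Lemma 3.2** *For all $x,e\in\mathbb R^N$, we have $\|x-[x+e]_k\|\le\sigma_k(x)+3\|e\|_{(k)}$.*

**Proof:** Let $S$ and $S'$ index the $k$ largest entries of $x$ and of $x+e$. Then $\|(x+e)_{S\setminus S'}\|\le\|(x+e)_{S'\setminus S}\|$, so that

$$\|x_{S\setminus S'}\|\le\|x_{S'\setminus S}\|+2\|e\|_{(k)}.$$

Including the coordinates outside $S\cup S'$ on both sides gives $\|x-x_{S'}\|\le\sigma_k(x)+2\|e\|_{(k)}$. It remains to add $\|e_{S'}\|$. □

**Proof of Theorem 2.2:** Let $m=\lfloor n/2\rfloor$. We let $\Phi$ consist of two independent $m\times N$ blocks $\Theta$ and $A$ with $N(0,1/m)$ entries, together with one unused row if $n$ is odd. Choose $\kappa\le1/2$, depending only on $C_0$, so that $\delta:=3C_2\kappa$ satisfies

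$$\delta\le\frac12,\qquad \frac1{1-\delta}\le\frac{1+C_0}2.$$

The matrix $B$ of Proposition 3.1 is drawn once and becomes part of the decoder.

We have $n\ge n^2/N\ge a^2k\log(eN/k)$. For $a$ large, the results of [2, 6] therefore give the following with probability at least $1-2e^{-cm}$. For *every* $x$, the minimizer $z^0$ of $\|z\|_{\ell_1}$ subject to $\Theta z=\Theta x$ satisfies

$$\|x-z^0\|\le C_3k^{-1/2}\|x-[x]_k\|_{\ell_1}\le C_3\sqrt{N/k}\ \sigma_k(x). \tag{3.3}$$

Here $c$ and $C_3$ are absolute. Starting from $z^0$, the decoder performs iterative hard thresholding [4] with the modified adjoint:

$$z^{i+1}:=\big[z^i+\rho^{-1}B^\top(Ax-Az^i)\big]_k. \tag{3.4}$$

It returns $z^P$, where $P$ is the least positive integer with $2^{-P}C_3\sqrt{N/k}\le(C_0-1)/2$.

Condition on $\Theta$ and on the randomness of the source. The whole run then depends on $(A,B)$ only through $M=PT$ successive evaluations of $u\mapsto B^\top Au$, at the vectors $u=x-z^i$. If $a$ is large enough, then $M+k\log(eN/k)\le D$, and Proposition 3.1 applies. When (3.1) holds, Lemma 3.2 gives

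$$\|x-z^{i+1}\|\le\sigma_k(x)+\delta\|x-z^i\|$$

for every signal and every $i<P$. Together with (3.3), this yields $\|x-z^P\|\le C_0\sigma_k(x)$. The probability of failure is at most $5e^{-D}+2e^{-cm}\le7e^{-bn^2/N}$. □

## 4 What an instance-optimal decoder reveals

The source in Theorem 2.3 keeps a matrix $W$ whose $d\approx\varepsilon\log(N/k)$ columns serve as backgrounds. It adds a random perturbation to about $k/2$ rows of $W$, and uses the decoder to locate this perturbation in a set of small volume. We describe this operation here. In §5 we show that it cannot be repeated many times when $n$ is small.

The entries of the perturbation will be smaller, by a factor of order $\sqrt d$, than those which (1.1) obliges the decoder to resolve. This is where the logarithm in (2.2) comes from. We can still locate them because a decoder that singles out $O(k)$ coordinates can only rarely single out a coordinate that looks like many others.

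From now on $R\le N/k\le k$, where $R=R(C_0,\varepsilon)$ is taken as large as needed. We set

$$\beta:=10^{-6},\qquad d:=\Big\lfloor\frac\varepsilon4\log_2\frac Nk\Big\rfloor,\qquad w:=\frac{\beta^2\sqrt{kd}}{8C_0},$$

$$p:=\frac k{2N},\qquad \Lambda:=\frac{2^d}{\beta},\qquad \alpha:=10d\,2^{-d}.$$

Both $k$ and $d$ are large when $R$ is large, and we may assume that

$$\beta d\ge2,\qquad d\le k,\qquad \alpha\le1,\qquad p(1+\Lambda)\le1,\qquad \alpha\sqrt{k\Lambda}\le w\sqrt d. \tag{4.1}$$

**The probe.** Let $W$ be an $N\times d$ matrix with $\|W\|\le w$. Independently for each $j\in\{1,\dots,N\}$, we draw the following.

- A type: $j$ is *active* with probability $p$, a *decoy* with probability $p\Lambda$, and idle otherwise. We denote the active set by $S$.
- A number $s_j$ uniform on $[1,2]$, and then a vector $V_j$ uniform on the cube $Q_j:=[-s_j,s_j)^d$.
- A number $\xi_j$ uniform on $[0,\alpha)$, and a number $t_{j,0}$ uniform on $[-5d,5d)$.

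These variables are independent, except that the cube of $V_j$ depends on $s_j$. For $0\le l<2^d$, let $t_{j,l}\in[-5d,5d)$ be congruent to $t_{j,0}+l\alpha$ modulo $10d$. The $t_{j,l}$ form a grid of mesh $\alpha$, and each of them is uniformly distributed.

The probe consists of the $4^d$ signals

$$x^{g,l}:=Wg+z^{g,l},\qquad g\in\{0,1\}^d,\quad 0\le l<2^d, \tag{4.2}$$

where

$$z^{g,l}_j:=\begin{cases}\langle V_j,g\rangle-t_{j,l},& j\text{ active},\\ \xi_j,& j\text{ a decoy},\\ 0,& j\text{ idle}.\end{cases}$$

We say that $j$ is *marked in* $(g,l)$ if it indexes one of the $2k$ largest entries of $\Delta(\Phi x^{g,l})$ in absolute value, with ties broken by index.

Let $j$ be active and $v\in Q_j$. For each $g$ there is exactly one $l$ with $\langle v,g\rangle-t_{j,l}\in[0,\alpha)$. If $V_j$ were equal to $v$, then $j$ would look like a decoy in the signal $x^{g,l}$. We call $v$ *plausible for $j$* if $j$ is unmarked in all of these $2^d$ signals.

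The cube $Q_j$ splits into congruence classes modulo $s_j\mathbb Z^d$, each consisting of $2^d$ points. Let $\mathcal A_j$ be the set of plausible $v$ whose class contains at most $2^{d/2}$ plausible points. Whatever the decoder does,

$$\operatorname{vol}(\mathcal A_j)\le2^{-d/2}\operatorname{vol}(Q_j). \tag{4.3}$$

Note that $\mathcal A_j$ is determined by the marks, $s_j$ and $t_{j,0}$.

**Proposition 4.1** *Fix $(\Phi,\Delta)$ and $W$ with $\|W\|\le w$. Let $f$ be the probability that (1.1) fails for at least one signal of the probe. Then*

$$\mathbb P\big(\#\{j\in S:\ V_j\notin\mathcal A_j\}>k/12\big)\le0.007+3\cdot10^9f. \tag{4.4}$$

The proof uses a counting lemma, proved by an induction of the Sauer–Shelah type. For $\mathcal L\subset\{0,1\}^d$, let

$$\nu(\mathcal L):=2^{-d}\sum_{g\in\{0,1\}^d}\#\{\langle b,g\rangle:\ b\in\mathcal L\}$$

be the average number of distinct values taken on $\mathcal L$ by a subset sum.

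**Lemma 4.2** *We have $|\mathcal L|\le(5/4)^d\,4^{\nu(\mathcal L)}$. In particular, $|\mathcal L|>2^{d/2}$ implies $\nu(\mathcal L)>d/12$.*

**Proof:** We use induction on $d$, the case $d=0$ being trivial. Split $\mathcal L$ according to the last coordinate into $\mathcal L_0,\mathcal L_1\subset\{0,1\}^{d-1}$. Put $n_i=|\mathcal L_i|$ and $\nu_i=\nu(\mathcal L_i)$. Clearly $\nu(\mathcal L)\ge\max(\nu_0,\nu_1)$. This settles the case where one of the $n_i$ is at most a quarter of the other.

Otherwise both sets are nonempty and $n_0+n_1\le\frac52\sqrt{n_0n_1}$. Fix the first $d-1$ coordinates of $g$, and let $P_i$ be the set of values obtained from $\mathcal L_i$. The two choices of $g_d$ give $P_0\cup P_1$ and $P_0\cup(P_1+1)$. The intersection of these two sets contains $P_0$, and their union has at least $|P_1|+1$ elements. Hence $2\nu(\mathcal L)\ge\nu_0+\nu_1+1$, and

$$|\mathcal L|\le\tfrac52\,(5/4)^{d-1}\,4^{(\nu_0+\nu_1)/2}\le(5/4)^d\,4^{\nu(\mathcal L)}.$$

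The last assertion follows from $\frac12-\log_2\frac54>\frac16$. □

**Proof of Proposition 4.1:** For fixed $g$, the coordinates of $z^{g,l}$ are independent, and their laws do not depend on $l$. Let $\pi_{j,g}(z)$ be the probability that $j$ is marked when $z^{g,l}_j$ is set equal to $z$ and the other coordinates are drawn from these laws. Any fresh randomness of the decoder is included in this probability. Since the decoder has no memory, $\pi_{j,g}$ does not depend on $l$.

Suppose that $j$ is active. For each integer $h$ with $|h|\le d$, there is exactly one index $l=l(j,g,h)$ such that

$$z^{g,l}_j=s_jh+\zeta,\qquad\zeta\in[0,\alpha).$$

Because the grid is randomly shifted, $\zeta$ is uniform on $[0,\alpha)$ and independent of $s_j$. The index $l(j,g,h)$ depends only on the variables attached to $j$. Therefore

$$\mathbb P\big(j\text{ is marked in }(g,l(j,g,h))\mid j\in S\big)=\mathbb E\,\pi_{j,g}(s_jh+\zeta). \tag{4.5}$$

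*Step 1: $V_j$ is usually plausible.* It fails to be plausible only if $j$ is marked in $(g,l(j,g,0))$ for some $g$. At most $2k$ decoys are marked in any signal, and $\xi_j$ has the law of $\zeta$. Hence

$$\sum_jp\Lambda\,\mathbb E\,\pi_{j,g}(\zeta)\le2k.$$

Summing (4.5) with $h=0$ over $j$ and $g$, we obtain

$$\mathbb E\,\#\{j\in S:\ V_j\text{ is not plausible}\}\le2^d\cdot\frac{2k}\Lambda=2\beta k. \tag{4.6}$$

*Step 2: large entries are usually marked.* Put $\theta:=\beta d$. Let $X_g$ be the number of active $j$ that satisfy $|z_j^{g,0}|\ge\theta$ and are unmarked in $(g,0)$.

Let $\mathcal B$ be the event that there are more than $k$ active indices or more than $k\Lambda$ decoys. By Chernoff's bound, $\mathbb P(\mathcal B)\le2e^{-k/6}$. Outside $\mathcal B$, (4.1) gives

$$\sigma_k(x^{g,0})\le\|x^{g,0}-z_S^{g,0}\|\le w\sqrt d+\alpha\sqrt{k\Lambda}\le2w\sqrt d.$$

If moreover (1.1) holds for $x^{g,0}$, its reconstruction $x^*$ satisfies

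$$\|x^*-z^{g,0}_S\|\le4C_0w\sqrt d=\beta\theta\sqrt k/2.$$

The two vectors then differ by $\theta/2$ or more in at most $\beta^2k$ coordinates. It follows that at most $2k$ entries of $x^*$ have absolute value at least $\theta/2$, so all such entries are marked. Thus $X_g\le\beta^2k$ in this case. For large $k$, the Cauchy–Schwarz inequality gives $\mathbb E(|S|1_{\mathcal B})\le\beta^2k$. Altogether,

$$\mathbb EX_g\le(2\beta^2+f)k.$$

Now let $\theta+1\le|h|\le d$. The variable $s_jh+\zeta$ has density at most $1/\theta$ and takes its values in $\{\theta\le|z|<3d\}$. On this set, the density of $z_j^{g,0}$ for an active $j$ equals $1/(10d)$. Comparing the two densities and using (4.5), we get

$$\mathbb E\,\#\{j\in S:\ j\text{ is unmarked in }(g,l(j,g,h))\}\le\frac{10}\beta\,\mathbb EX_g\le\Big(20\beta+\frac{10f}\beta\Big)k. \tag{4.7}$$

*Step 3: the class of $V_j$ usually has few plausible points.* Write this class as $v_0+s_j\{0,1\}^d$, with $V_j=v_0+s_jb^0$. Let $\mathcal L_j$ be the set of $b$ for which $v_0+s_jb$ is plausible.

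If $b\in\mathcal L_j$, then $j$ is unmarked in $(g,l(j,g,h))$ for $h=\langle b^0-b,g\rangle$. The number of distinct values of $\langle b,g\rangle$ on $\mathcal L_j$ is therefore at most the number of $h$ for which $j$ is unmarked in $(g,l(j,g,h))$. There are at most $2\theta+3$ integers with $|h|<\theta+1$, and (4.7) applies to the at most $2d$ others. Hence

$$\mathbb E\sum_{j\in S}\nu(\mathcal L_j)\le\frac k2(2\theta+3)+2d\Big(20\beta+\frac{10f}\beta\Big)k\le\Big(42\beta+\frac{20f}\beta\Big)kd.$$

By Lemma 4.2, the expected number of $j\in S$ with $|\mathcal L_j|>2^{d/2}$ is at most $(504\beta+240f/\beta)k$. Adding (4.6) and applying Markov's inequality gives (4.4). □

## 5 The lower bound

We now use the information from a probe to spread out the distribution of $\Phi W$. The tool is the interpolation that underlies Knothe's proof of the Brunn–Minkowski inequality [14]; see also McCann [16]. We include the argument in the form we need.

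**Lemma 5.1** *Let $K\subset\mathbb R^q$ be a bounded convex Borel set. Let $\mathcal A\subset K$ be a Borel set with $0<\operatorname{vol}(\mathcal A)\le\lambda\operatorname{vol}(K)$, and let $0<\eta<1$. There is a map $\Psi$, sending almost every point of $\mathcal A$ into $K$, such that $\tau(v):=(1-\eta)v+\eta\Psi(v)$ satisfies*

$$\int_{\mathcal A}\varphi(\tau(v))\,dv\le\lambda^\eta\int_K\varphi(v)\,dv \tag{5.1}$$

*for every Borel function $\varphi\ge0$.*

**Proof:** Let $\Psi$ be the Knothe map from the uniform law on $\mathcal A$ to the uniform law on $K$. Its component $\Psi_i$ depends only on $v_1,\dots,v_i$. As a function of $v_i$, it is the nondecreasing map that carries the $i$th conditional law of the first measure, given $v_1,\dots,v_{i-1}$, to that of the second, given $\Psi_1,\dots,\Psi_{i-1}$.

Differentiating the identity between the two conditional distribution functions shows that, almost everywhere on $\mathcal A$, the derivative $\partial_i\Psi_i$ is the ratio of the two conditional densities. Thus $\prod_i\partial_i\Psi_i=\operatorname{vol}(K)/\operatorname{vol}(\mathcal A)$. By the inequality of arithmetic and geometric means,

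$$\prod_i\partial_i\tau_i=\prod_i(1-\eta+\eta\,\partial_i\Psi_i)\ge\lambda^{-\eta}\quad\text{a.e. on }\mathcal A.$$

Every increasing function $\psi$ of one variable satisfies $\int\varphi(\psi)\psi'\le\int\varphi$ for $\varphi\ge0$. Applying this successively in $v_q,\dots,v_1$ gives

$$\int_{\mathcal A}(\varphi1_K)(\tau(v))\prod_i\partial_i\tau_i\,dv\le\int_K\varphi.$$

Since $K$ is convex, $\tau(v)\in K$ for almost every $v\in\mathcal A$, and (5.1) follows. □

The map $\Psi$ is built from integrals and quantiles. It is therefore jointly measurable in any parameters on which $\mathcal A$ and $K$ depend measurably.

**Proof of Theorem 2.3:** By [18, Theorem 4.4.5], there is an absolute constant $C_1\ge1$ with the following property. A matrix with at most $k$ rows and columns, whose entries are independent, centered and bounded by $2$, has norm at most $C_1\sqrt k$ with probability at least $1-2e^{-k}$. Put

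$$\eta:=\frac{w}{4C_1\sqrt N},\qquad J:=\Big\lfloor\frac N{2k}\Big\rfloor,\qquad r:=\Big\lceil\log_2\frac Nk\Big\rceil.$$

For large $R$ we have $d\ge\frac\varepsilon4\log(N/k)$. Using $N/k\le k$, we also have

$$\eta<1,\qquad \eta dk\ge80,\qquad \eta N\ge1000k,\qquad J\ge\frac N{4k}. \tag{5.2}$$

With $c_0:=\beta^2/(64000\,C_1)$, condition (2.2) implies $n\le\eta N/1000$. We may enlarge the row space of $\Phi$, since the decoder can ignore the extra measurements, and we may change its basis. We therefore assume that $\Phi$ has exactly $n=\lfloor\eta N/1000\rfloor\ge k$ orthonormal rows.

*The source.* Initially, $W$ is an $N\times d$ matrix of independent $N(0,w^2/(8Nd))$ entries, conditioned to have Frobenius norm at most $w/2$. By Markov's inequality, the conditioning event has probability at least $1/2$. The source runs for $r$ rounds of $J$ steps each. At the end of each round, it replaces $W$ by $W/2$.

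Each step begins with a fresh probe of the current $W$. Let $S^\circ$ be the set of active indices that were not active at any earlier step of the same round. Let $V$ be the $N\times d$ matrix with rows $V_j$ for $j\in S^\circ$ and zero rows elsewhere. We regard $V$ as a point of the box $\mathcal Q:=\prod_{j\in S^\circ}Q_j$. If $|S|\le k$, define

$$K:=\{v\in\mathcal Q:\ \|v\|\le C_1\sqrt k\},$$

$$\mathcal A:=\{v\in K:\ v_j\in\mathcal A_j\text{ for at least }k/4\text{ indices }j\in S^\circ\}.$$

The set $K$ is convex and has at least half the volume of $\mathcal Q$. By (4.3) and a union bound over subsets of $S^\circ$,

$$\operatorname{vol}(\mathcal A)\le2^{k-dk/8}\operatorname{vol}(\mathcal Q)\le\lambda\operatorname{vol}(K),\qquad\lambda:=e^{-dk/20}.$$

We call the step *effective* if $|S|\le k$ and $V\in\mathcal A$. In that case the source takes $\tau$ from Lemma 5.1 and makes the replacement

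$$W\ \longleftarrow\ W+V-\tau(V). \tag{5.3}$$

Otherwise it leaves $W$ unchanged. The exceptional cases $\operatorname{vol}(\mathcal A)=0$ and $\Psi(V)\notin K$ in an effective step have probability zero, because the pair $(Z,V)$ below has a density. Observe that the source uses only its own random variables and the reconstructions.

The increment in (5.3) equals $\eta(V-\Psi(V))$ and has norm at most $2\eta C_1\sqrt k$. Within a round, the increments are supported on disjoint sets of rows. Any sum of them therefore has norm at most $2\eta C_1\sqrt{kJ}\le w/2$. Thus $\|W\|\le w$ at all times, and $\|W\|\le w/2$ after each halving. For large $R$, the length of the source is

$$rJ4^d\le rJ\,(N/k)^{\varepsilon/2}\le(N/k)^{1+\varepsilon}.$$

*If the system survives, most steps are effective.* Let $\mathcal S_t$ be the event that (1.1) holds for all signals before step $t$. Let $f_t$ be the conditional probability, given the past, that it fails for some signal of step $t$. Since there is at most one first failure,

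$$\sum_t\mathbb E(1_{\mathcal S_t}f_t)\le1.$$

At any step, $|S^\circ|$ is binomial with mean at least $Np(1-p)^J\ge3k/8$. For large $k$, the three conditions $|S|\le k$, $|S^\circ|\ge k/3$ and $V\in K$ therefore hold together with probability at least $0.999$. If they hold, and at most $k/12$ active indices have $V_j\notin\mathcal A_j$, then the step is effective. Proposition 4.1 now gives, for large $R$,

$$\sum_t\mathbb P(\mathcal S_t\text{ holds and step }t\text{ is not effective})\le0.008\,rJ+3\cdot10^9\le0.01\,rJ.$$

By Markov's inequality,

$$\mathbb P(\text{the system survives and fewer than }rJ/2\text{ steps are effective})\le0.02. \tag{5.4}$$

*Few steps can be effective.* Condition on all random variables except the initial $W$ and the matrices $V$. In particular, we fix all types, all $s_j$, $\xi_j$ and $t_{j,0}$, the vectors $V_j$ with $j\notin S^\circ$, and any randomness of the decoder. The matrices $V$ are then uniform on their boxes, and independent of each other and of the initial $W$.

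Fix also a *pattern*, that is, a list saying which steps are effective. We follow the law of $Y:=\Phi W\in\mathbb R^{nd}$, restricted to the event that the run has agreed with the pattern so far. Initially its density is at most

$$\mu_0:=2\Big(\frac{8Nd}{2\pi w^2}\Big)^{nd/2}.$$

Suppose the density is at most $\mu$ before some step. If the pattern declares the step ineffective, the same bound holds afterwards.

Suppose instead that the step is declared effective. By (4.2), the measurements of the probe depend on $W$ and $V$ only through

$$Z:=Y+\Phi V.$$

Since the decoder has no memory, the set $\mathcal A=\mathcal A(Z)$ and the map $\tau=\tau_Z$ are functions of $Z$. By (5.3), the new value of $Y$ is $Z-\Phi\tau_Z(V)$. The change of variables $(Y,V)\mapsto(Z,V)$ preserves volume. The integral of any $\varphi\ge0$ against the new restricted law is therefore at most

$$\begin{aligned}\frac\mu{\operatorname{vol}(\mathcal Q)}\int_{\mathbb R^{nd}}\int_{\mathcal A(z)}\varphi(z-\Phi\tau_z(v))\,dv\,dz&\le\frac{\mu\lambda^\eta}{\operatorname{vol}(\mathcal Q)}\int_{\mathbb R^{nd}}\int_K\varphi(z-\Phi v)\,dv\,dz\\&\le\mu\lambda^\eta\int_{\mathbb R^{nd}}\varphi,\end{aligned}$$

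where we used (5.1). Thus an effective step multiplies the bound on the density by $\lambda^\eta$. A halving multiplies it by $2^{nd}$.

The final $Y$ lies in the Euclidean ball of radius $w\sqrt d/2$ in $\mathbb R^{nd}$. This ball has volume at most $(2\pi ew^2/(4n))^{nd/2}$. For large $R$, the product of this volume with $\mu_0$ is at most

$$2(2eNd/n)^{nd/2}\le(N/k)^{nd}\le2^{rnd}.$$

A pattern with at least $rJ/2$ effective steps therefore has probability at most $4^{rnd}e^{-\eta dk\,rJ/40}$. There are at most $2^{rJ}$ patterns. By (5.2) and $n\le\eta N/1000$,

$$\frac{\eta dkJ}{40}\ \ge\ J+\frac{\eta dN}{320}\ \ge\ J+3nd.$$

Consequently,

$$\mathbb P(\text{at least }rJ/2\text{ steps are effective})\le(2/e)^{rJ}(4e^{-3})^{rnd}\le0.01. \tag{5.5}$$

Adding (5.4) and (5.5), we see that the system survives with probability at most $0.03$. This completes the proof. □

Note that the lower bound uses twice that each reconstruction depends only on the current measurements: in (4.5), and in the assertion that $\mathcal A$ is a function of $Z$. It makes no claim about decoders that store earlier measurements, and we have not tried to make the source computationally efficient. Note also that Theorem 2.2 remains valid for $T>k$, where it gives $n^*\le C\sqrt{NT\log(eN/k)}$. We have no matching lower bound there, and we do not know how far beyond $T=k$ the law (2.1) continues to hold.

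## References

[1] S. Ahmadian, E. Cohen and U. Stemmer, *The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation*, arXiv:2507.16345, 2025.

[2] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.

[3] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory **57** (2011), 764–785.

[4] T. Blumensath and M. Davies, *Iterative hard thresholding for compressed sensing*, Appl. Comput. Harmon. Anal. **27** (2009), 265–274.

[5] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. **325** (2014), 333–366.

[6] E. Candès, J. Romberg and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math. **59** (2006), 1207–1223.

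[7] A. Cohen, W. Dahmen and R. DeVore, *A taste of compressed sensing*, 2007.

[8] A. Cohen, W. Dahmen and R. DeVore, *Compressed sensing and best $k$-term approximation*, J. Amer. Math. Soc. **22** (2009), 211–231.

[9] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner and U. Stemmer, *On the robustness of CountSketch to adaptive inputs*, Proc. ICML 2022; arXiv:2202.13736.

[10] E. Cohen and U. Stemmer, *No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches*, arXiv:2610.25008, 2026.

[11] K. Do Ba, P. Indyk, E. Price and D. Woodruff, *Lower bounds for sparse recovery*, Proc. SODA 2010; arXiv:1106.0365.

[12] A. Gilbert, B. Hemenway, M. Strauss, D. Woodruff and M. Wootters, *Reusable low-error compressive sampling schemes through privacy*, Proc. IEEE Statistical Signal Processing Workshop, 2012.

[13] M. Hardt and D. Woodruff, *How robust are linear sketches to adaptive inputs?*, Proc. STOC 2013; arXiv:1211.1056.

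[14] H. Knothe, *Contributions to the theory of convex bodies*, Michigan Math. J. **4** (1957), 39–52.

[15] K. Lee, Y. Bresler and M. Junge, *Oblique pursuits for compressed sensing*, arXiv:1207.2681, 2012.

[16] R. McCann, *A convexity principle for interacting gases*, Adv. Math. **128** (1997), 153–179.

[17] E. Price and D. Woodruff, *$(1+\epsilon)$-approximate sparse recovery*, Proc. FOCS 2011.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
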